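# Unmodified MM Algorithms Reach Local Minimizers of Nonsmoothly Penalized Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators defined by nonconvex penalties such as SCAD and MCP are commonly computed by majorization-minimization (MM). The convergence theorem of Schifano, Strawderman and Wells guarantees a stationary limit, which may be a saddle point. Later results that exclude saddle points either damp the iteration and randomize its start, or perturb the iteration as it runs.

We prove that neither device is needed for almost every problem. Fix an analytic convex loss, a piecewise quadratic concave penalty and a starting value. For almost every shift, tilt and rescaling of the problem, the deterministic MM sequence, if bounded, identifies the signs of its limit in finitely many steps and converges geometrically to a strict local minimizer. Neither finiteness of the stationary set nor strict majorization is assumed. For least squares no perturbation is required: the conclusion holds from the null start for almost every data set, even with more predictors than observations, unless the residuals tend to zero. An explicit example shows that random responses and random starts alone do not suffice.

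## 1 Introduction

Penalties that are singular at the origin and concave away from it, notably SCAD (Fan and Li, 2001) and MCP (Zhang, 2010), select variables while leaving large coefficients nearly unshrunk. The resulting objective functions are neither smooth nor convex. Two standard MM algorithms for them are the local linear approximation (LLA) of Zou and Li (2008) and the iterated soft-thresholding algorithm MIST of Schifano, Strawderman and Wells (2010), hereafter SSW.

Theorem 2.1 of SSW shows that such algorithms converge to a stationary point. It assumes that there are finitely many stationary points, and that each surrogate majorizes strictly and has a unique minimizer. SSW remark that the limit is usually a local minimizer, but their theorem does not address this.

The Kurdyka–Łojasiewicz theory has since removed the finiteness assumption and supplied rates for large classes of problems (Attouch et al., 2013; Ochs et al., 2015; Bolte and Pauwels, 2016; Li and Pong, 2018). Its conclusion is still stationarity. Fan et al. (2014) identify the limit of LLA with high probability, under a sparse model with strong signals and a good initial estimator.

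For smooth objectives, gradient descent avoids strict saddle points from almost every start (Lee et al., 2016). That argument needs preimages of null sets to be null. It fails for soft-thresholding, which maps open sets into coordinate subspaces. Davis and Drusvyatskiy (2022) and, for reweighted $\ell_1$ algorithms, Bai et al. (2024) therefore damp the iteration and start it at random. Damped iterates lose their exact zeros. Davis et al. (2021) instead add noise at each step. The recent preprint arXiv:2612.49702 takes up undamped thresholding from a fixed start, using vanishing perturbations of the iteration.

In this paper we show that the algorithms reach local minimizers as they are ordinarily run: with exact zeros, a constant step size or no step size, and a prescribed start such as the origin. We know of no earlier result of this kind for LLA or MIST. Compared with SSW, we assume more structure on the loss, the penalty and the surrogate, and we exclude a null set of problems.

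Section 2 gives the main theorem. Section 3 gives sharper results for linear models, and Section 4 shows that an exceptional set is necessary. Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Convergence of MM algorithms to local minimizers

We consider objective functions

$$\xi(\beta)=f(\beta)+\mu\sum_{j=1}^p\tilde p_j(|\beta_j|),\qquad\beta\in\mathbb R^p,\tag{1}$$

where $\mu>0$, and $f$ is convex and includes any ridge term. The first condition below is that of SSW.

- **(P1)** Each $\tilde p_j$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$, with $\tilde p_j(0)=0$ and $0<\tilde p_j'(0)<\infty$.
- **(P2)** Each $\tilde p_j'$ is piecewise affine, with finitely many knots.

SCAD, MCP, the lasso and their weighted versions satisfy both. Put $w_j(t)=\tilde p_j'(|t|)$. Given a smooth convex function $\phi$, define

$$h(\beta,\alpha)=\phi(\beta)-\phi(\alpha)-\nabla\phi(\alpha)^T(\beta-\alpha),$$

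$$\xi^{SUR}(\beta,\alpha)=f(\beta)+h(\beta,\alpha)+\mu\sum_j\big\{\tilde p_j(|\alpha_j|)+w_j(\alpha_j)(|\beta_j|-|\alpha_j|)\big\}.$$

This is the surrogate of SSW. An *MM sequence* is one in which $\beta^{(n+1)}$ minimizes $\xi^{SUR}(\cdot,\beta^{(n)})$ for each $n$. We say that it *converges regularly* if there is a point $\hat\beta$ such that:

1. $\xi(\beta)\ge\xi(\hat\beta)+\eta\|\beta-\hat\beta\|^2$ near $\hat\beta$ for some $\eta>0$, so that $\hat\beta$ is a strict local minimizer;
2. $\operatorname{sign}\beta^{(n)}=\operatorname{sign}\hat\beta$ for all large $n$;
3. $\|\beta^{(n)}-\hat\beta\|\le Cq^n$ for some $C<\infty$ and $q<1$.

Fix a loss $g$ and a ridge parameter $\varepsilon\ge0$. For $\omega=(s,\mu,c,v)$, with $s,\mu>0$ and $c,v\in\mathbb R^p$, take

$$f(\beta)=s\,g(\beta+c)-v^T\beta+\tfrac\varepsilon2\|\beta\|^2,\qquad\phi(\beta)=\tfrac\rho2\|\beta\|^2-\theta s\,g(\beta+c).\tag{2}$$

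The nominal problem is $\omega=(1,1,0,0)$. The constants $\theta$ and $\rho$ select the algorithm.

- **(A1)** $\theta=1$ and $\rho>0$. This is the single-update MIST algorithm, with $\rho=2/\varpi$ in the notation of SSW.
- **(A2)** $\theta=0$, $\rho\ge0$ and $\rho+\varepsilon>0$. This is LLA, with a proximal term if $\rho>0$.

Let $\Omega$ be the set of $\omega$ for which $\phi$ is convex. Under (A1) this is the usual step-size condition $s\nabla^2g\preceq\rho I$. Under (A2) it is no restriction.

**Theorem 2.1.** *Let $g$ be convex and real analytic on $\mathbb R^p$. Assume (P1), (P2), and either (A1) or (A2). Fix any $\beta^{(0)}\in\mathbb R^p$. Then, for Lebesgue-almost every $\omega\in\Omega$, the MM sequence started at $\beta^{(0)}$ converges regularly if it is bounded.*

The proof is in Appendix A.2. Boundedness is automatic when $\xi$ is coercive. This holds for all $\omega$ if $\varepsilon>0$, and for all $\omega$ near the nominal value if $g$ is coercive, as SSW assume.

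The theorem covers linear, logistic and Cox regression under both algorithms, and Poisson regression under (A2). It imposes no condition on the design or the responses. With design matrix $X$, the shift $c$ adds an offset $Xc$ to the linear predictor, and the tilt $v$ perturbs the sufficient statistic. The perturbation is made once and may be arbitrarily small.

**Remark 2.2.** When $h=0$, the surrogate at $\alpha$ agrees with $\xi$ at $-\alpha$. Strict majorization then fails, so the theorem of SSW does not apply. Theorem 2.1 covers this case for every $\varepsilon>0$.

The null set must depend on $\beta^{(0)}$, since one could start at a saddle point. By Fubini's theorem, however, for almost every $\omega$ the conclusion holds from almost every start. Thus the random-initialization guarantee also holds without damping.

Shifts and tilts are the usual perturbations in generic optimization theory (Drusvyatskiy et al., 2016), where they make stationary points nondegenerate. Here they have a second use. A suitable combination of the two translates the final phase of the iteration, together with the stable sets of its saddle points, but does not move the point to which thresholding resets a coefficient. We show that this restores the dimensions that thresholding removes.

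The same method handles the remaining penalties listed by SSW.

**Corollary 2.3.** *Assume (P1) and (A1), and let each $\tilde p_j'$ be a rational function. Let $g$ be convex, with each $\partial_jg$ a quotient of entire functions on $\mathbb C^p$ whose denominator has no real zero. Replace $\tilde p_j(r)$ by $\tilde p_j(r+\sigma_j)-\tilde p_j(\sigma_j)$. Then the conclusion of Theorem 2.1 holds for almost every $(\omega,\sigma)\in\Omega\times(0,\infty)^p$.*

The linear, logistic and Cox losses satisfy this condition. For the penalties $\lambda\log(1+\delta r)$ and $\lambda\delta r/(1+\delta r)$, the replacement only changes $(\lambda,\delta)$ in each coordinate.

## 3 Penalized estimation for linear models

Throughout this section (P1) and (P2) hold, $X$ is $N\times p$, and

$$f(\beta)=\tfrac12\|y-X\beta\|^2,\qquad\phi(\beta)=\tfrac12\beta^TR\beta,\qquad R\succeq0.$$

Plain LLA is $R=0$, and MIST is $R=\rho I-X^TX$. No shift, tilt or ridge term is used, and no admissible step size is excluded.

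### 3.1 Designs of full column rank

**Theorem 3.1.** *Let $X$ have rank $p$. There is a finite union $\mathcal Y$ of hyperplanes in $\mathbb R^N$, depending only on $X$ and the $\tilde p_j$, with the following property. For every $y\notin\mathcal Y$, every $R\succeq0$ and every starting value, the MM sequence converges regularly for all but countably many $\mu>0$.*

*The starting value may depend arbitrarily on $(X,y)$, and piecewise affinely on $\mu$.*

This includes the three starts used by SSW: zero, least squares and the one-step estimator. For MCP, multiplying the penalty by $\mu$ simply replaces $(\lambda,a)$ by $(\mu\lambda,a/\mu)$.

### 3.2 More predictors than observations

When $p>N$ the loss is not coercive, and the stationary set may be infinite. Let $\Lambda_j$ be the finite set consisting of the intercepts of the affine pieces of $\tilde p_j'$, its values at the knots, and the negatives of these numbers. We use a variant of the general position condition of Tibshirani (2013).

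- **(GP)** Every $N$ columns of $X$ are linearly independent. If $|S|>N$, the row space of $X_S$ contains no nonzero element of $\prod_{j\in S}\Lambda_j$.

This condition excludes finitely many proper algebraic sets, so it holds for almost every $X$.

**Theorem 3.2.** *Let $p>N$, assume (GP), and let $\beta^{(0)}=0$. Suppose either that $X^TX+R\succ0$, or that $R=0$ and each step returns any minimizer with at most $N$ nonzero coordinates. For almost every $(y,\mu)$, one of the following holds:*

- *(a) the sequence converges regularly, to a point with at most $N$ nonzero coordinates;*
- *(b) $X\beta^{(n)}\to y$.*

*Moreover, (a) holds if $\|y\|^2<2N\mu\min_j\sup_r\tilde p_j(r)$.*

A weighted lasso problem always has a minimizer with at most $N$ nonzero coordinates. Rescaling the data now lets us fix all the tuning parameters.

**Corollary 3.3.** *Fix the penalty and $\mu$, and let $(X,y)$ have a joint density. Start at zero, and run either LLA as in Theorem 3.2, or MIST with $\rho=C\|X\|_{\rm op}^2$ for a fixed $C\ge1$. With probability one, the sequence converges regularly if $p\le N$, and the conclusions of Theorem 3.2 hold if $p>N$.*

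## 4 Example: a saddle point reached from open sets of data and starts

Take SCAD with $\lambda=1$ and $a=3$, so that $\tilde p'(r)=\min\{1,(3-r)_+/2\}$. Let $\mu=32$ and

$$X^TX=\begin{pmatrix}30&22&-4\\22&30&-4\\-4&-4&1\end{pmatrix},$$

which is positive definite. Write $z=X^Ty$, and start LLA anywhere in $[-1,1]^3$. For $z=(-152,-152,52)^T$, the optimality conditions give

$$\beta^{(1)}=(-2,-2,4)^T,\qquad\beta^{(n)}=(2,2,68)^T\quad(n\ge2).$$

Now perturb $z$ slightly, in any direction. Put $\zeta=z_1-z_2$, $d_n=\beta_1^{(n)}-\beta_2^{(n)}$ and $m_n=(\beta_1^{(n)}+\beta_2^{(n)})/2$. The first two steps give

$$8d_1=\zeta,\qquad8d_2=\zeta-16d_1=-\zeta.$$

For $n\ge2$, as long as the iterates stay near $(2,2,68)^T$,

$$8d_{n+1}=\zeta+16d_n,\qquad20m_{n+1}=16m_n+\tfrac12(z_1+z_2)+4z_3-48,\qquad\beta_3^{(n+1)}=z_3+8m_{n+1}.$$

Thus $d_n=-\zeta/8$ for all $n\ge2$, while $m_n$ contracts at rate $4/5$ to a value near $2$. The iterates therefore do stay near $(2,2,68)^T$, and they converge. The Hessian of $\xi$ at the limit is $X^TX-\operatorname{diag}(16,16,0)$. It has eigenvalue $-8$ in the direction $(1,-1,0)^T$.

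So LLA converges to a saddle point for an open set of responses and an open set of starts. The exceptional values of $\mu$ in Theorem 3.1 cannot be removed. Nor can $s$ and $\mu$ both be fixed in Theorem 2.1: regard a small multiple of $I$ in $X^TX$ as the ridge term, and note that $c$ and $v$ then only move $z$.

## 5 Discussion

For the smooth likelihoods and the penalties considered by SSW, the stationary limit in their theorem is generically a strict local minimizer, reached at a geometric rate. We make no claim that this minimizer is global, or that the rate is uniform over problems.

Three cases remain open. We do not know whether the shift $c$ can be dropped for a nonquadratic loss with a random design. We treat LLA with neither a ridge nor a proximal term only for least squares. Finally, our proofs do not extend to nonsmooth losses, which the theorem of SSW allows.

## A Appendix

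Section A.1 collects local facts of a standard kind and introduces the formal iterates used throughout. Sections A.2–A.5 contain the main proofs. We repeatedly use the fact that a nonzero real analytic function on a connected open set has a null zero set, which is countable in dimension one.

### A.1 Local behavior of MM sequences

Here $f$ and $\phi$ are convex and $C^2$, (P1) holds, and the $\tilde p_j$ are $C^2$ away from their knots. The optimality condition for one step is

$$\partial_j(f+\phi)(\beta^{(n+1)})-\partial_j\phi(\beta^{(n)})=-\mu\,t_j\,w_j(\beta_j^{(n)}),\tag{3}$$

where $|t_j|\le1$, and $t_j=\operatorname{sign}\beta_j^{(n+1)}$ if that coordinate is nonzero.

A point $\alpha$ with support $S$ is *stationary* if $\partial_jf(\alpha)=-\mu w_j(\alpha_j)\operatorname{sign}\alpha_j$ on $S$ and $|\partial_jf(\alpha)|\le\mu w_j(0)$ off $S$. It is *nondegenerate* if, in addition:

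- **(N1)** the inequalities off $S$ are strict;
- **(N2)** no $|\alpha_j|$, $j\in S$, is a knot;
- **(N3)** $H=\nabla^2_{SS}f(\alpha)-\mu D$ is nonsingular, where $D=\operatorname{diag}(-\tilde p_j''(|\alpha_j|))_{j\in S}\succeq0$.

An empty matrix counts as positive definite. A nondegenerate stationary point is isolated: by (N1), nearby stationary points have support $S$, and the inverse function theorem then applies.

The first proposition is in the spirit of Meyer (1976).

**Proposition A.1.** *Every limit point $\alpha$ of an MM sequence is stationary. If $\alpha$ is an isolated stationary point and $\xi^{SUR}(\cdot,\alpha)$ has only one minimizer, then the sequence converges to $\alpha$.*

*Proof.* The values $\xi(\beta^{(n)})$ decrease to $\xi(\alpha)$. For every $\beta$,

$$\xi(\alpha)\le\xi(\beta^{(n+1)})\le\xi^{SUR}(\beta,\beta^{(n)}).$$

Passing to the limit along a subsequence shows that $\alpha$ minimizes $\xi^{SUR}(\cdot,\alpha)$. By (3), $\alpha$ is stationary.

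For the second claim, choose $r>0$ so that no other stationary point lies within distance $r$ of $\alpha$. On the sphere of radius $r$ about $\alpha$, the function $\xi^{SUR}(\cdot,\alpha)$ exceeds its value at $\alpha$. By continuity and convexity of the surrogates, there is $r'\in(0,r)$ such that $\|\beta^{(n)}-\alpha\|<r'$ implies $\|\beta^{(n+1)}-\alpha\|<r$. The shell $r'\le\|\beta-\alpha\|\le r$ contains no limit point, so it contains only finitely many iterates. The sequence therefore eventually stays in the smaller ball, where $\alpha$ is its only limit point. ∎

**Proposition A.2.** *Suppose an MM sequence converges to a nondegenerate stationary point $\alpha$, and $M=\nabla^2_{SS}(f+\phi)(\alpha)\succ0$. For large $n$, the iterates have the signs of $\alpha$ and satisfy $\beta_S^{(n+1)}=F(\beta_S^{(n)})$, where $F$ is $C^1$ and*

$$F'(\alpha_S)=I-M^{-1}H=M^{-1}\big(\nabla^2_{SS}\phi(\alpha)+\mu D\big).\tag{4}$$

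*If $H\succ0$, convergence is regular. Otherwise $F'(\alpha_S)$ has an eigenvalue greater than one, and none equal to one.*

*Proof.* The left side of (3) tends to $\partial_jf(\alpha)$. For $j\notin S$, (N1) forces $|t_j|<1$, and so $\beta_j^{(n+1)}=0$, for large $n$. The implicit function theorem applied to (3) on $S$ gives $F$ and (4).

The matrix (4) is self-adjoint and nonnegative in the inner product defined by $M$, and $M^{-1}H$ has the inertia of $H$. This gives the last claim. If $H\succ0$, the eigenvalues of (4) lie in $[0,1)$, so $F$ is a local contraction. Also, (N1) gives

$$\xi(\beta)\ge\xi(\beta_S,0)+\eta\|\beta_{S^c}\|_1$$

near $\alpha$ for some $\eta>0$. Together with $H\succ0$, this yields quadratic growth. ∎

The next proposition is the usual cone argument from stable manifold theory (Shub, 1987). It does not require invertibility.

**Proposition A.3.** *Let $F$ be $C^1$ near a fixed point $x^*$, and let $F'(x^*)$ have an eigenvalue of modulus greater than one. There is a closed neighborhood $U$ of $x^*$ such that the set of points whose orbits stay in $U$ is null.*

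*Proof.* Split vectors as $d=(d_+,d_-)$, according to the eigenvalues of modulus greater than one and the rest. Choose norms in which $F'(x^*)$ expands $d_+$ by at least $\tau$ and $d_-$ by at most $\tau'$, where $1<\tau'<\tau$. Use the maximum of the two norms. Choose $U$ so that $F-F'(x^*)$ is $\eta$-Lipschitz on $U$, with $\tau-\eta>\tau'+\eta$.

Suppose the difference of two orbits in $U$ satisfies $\|d_+\|\ge\|d_-\|$. The same inequality then holds at the next step, and $\|d_+\|$ grows by at least the factor $\tau-\eta>1$. This is possible only if $d=0$. The closed set in question therefore meets each line parallel to a fixed vector $(d_+,0)$ at most once. By Fubini's theorem it is null. ∎

**Patterns and formal iterates.** Assume (P2). The *pattern* of $\beta$ consists of its signs $e_j\in\{-1,0,1\}$ and, for each $j$, the piece $\tilde p_j'(r)=b_j-\kappa_jr$ that applies at $r=|\beta_j|$. At a knot we take the piece on the right. Given a pattern, write

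$$S=\{j:e_j\ne0\},\qquad\ell=(e_jb_j)_{j\in S},\qquad D=\operatorname{diag}(\kappa_j)_{j\in S}.$$

An *itinerary* is a finite list of patterns, indexed by $k=0,\dots,n$. There are countably many itineraries. The *formal iterates* of an itinerary are $B^0=\beta^{(0)}$ and the vectors $B^{k+1}$, supported on $S_{k+1}$, that solve

$$\partial_j(f+\phi)(B^{k+1})=\partial_j\phi(B^k)-\mu e_j^{k+1}\big(b_j^k-\kappa_j^ke_j^kB_j^k\big),\qquad j\in S_{k+1}.\tag{5}$$

They are not required to have the listed patterns. In each application below, (5) has a unique solution. By (3), the formal iterates then equal the true iterates whenever the latter follow the itinerary.

### A.2 Proof of Theorem 2.1

The function $f+\phi$ is strongly convex for every $s\ge0$. Thus the MM sequence is unique, and each iterate is continuous in $\omega\in\Omega$. By the analytic implicit function theorem, the formal iterates are analytic in $\omega$ on all of $[0,\infty)\times\mathbb R\times\mathbb R^{2p}$, including at $s=0$.

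**Step 1: nondegeneracy.** Fix $(s,\mu,c)$, and put $f_0(\beta)=f(\beta)+v^T\beta$. A stationary point $\alpha$ with a given pattern satisfies

$$v_S=\Psi(\alpha_S):=\nabla_Sf_0(\alpha_S,0)+\mu(\ell-D\alpha_S).$$

If (N2) fails, $v_S$ lies in the image under $\Psi$ of one of finitely many hyperplanes. If (N3) fails, $v_S$ is a critical value of $\Psi$, and Sard's theorem applies. If (N1) fails at $j$, then also $v_j=\partial_jf_0(\alpha_S,0)\pm\mu w_j(0)$, so $v$ lies in a smooth image of $\mathbb R^{p-1}$. Each case gives a null set of $v$.

Hence, for almost every $\omega$, all stationary points are nondegenerate, and a bounded MM sequence converges by Proposition A.1.

Fix a pattern $\pi$, with data $(S,\ell,D)$. Let $E$ be the Borel set of $\omega\in\Omega$ for which the sequence converges to a nondegenerate point of pattern $\pi$ with $H\not\succ0$. By Proposition A.2, it suffices to show that $E$ is null. We may assume $D\ne0$, since otherwise $E$ is empty.

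**Step 2: a symmetry of the final phase.** When two successive patterns equal $\pi$, equation (5) for the step from $\beta$ to $\beta^+$ reads

$$(1-\theta)s\nabla_Sg(\beta^++c)+(\rho+\varepsilon)\beta_S^+=v_S-\mu\ell+(\rho I+\mu D)\beta_S-\theta s\nabla_Sg(\beta+c),\tag{6}$$

with both vectors supported on $S$. Let $T=S$ if $\rho>0$. If $\rho=0$, and hence $\theta=0$, let $T=\{j\in S:\kappa_j>0\}$. In either case (6) defines a smooth map $F_\omega:\beta_T\mapsto\beta_T^+$ on all of $\mathbb R^T$.

Extend $D$ and vectors $z\in\mathbb R^T$ by zeros, and define

$$\omega\oplus z=\big(s,\ \mu,\ c+z,\ v+\mu Dz-\varepsilon z\big).$$

Substitution shows that $(\beta,\beta^+)$ satisfies (6) at $\omega\oplus z$ exactly when $(\beta+z,\beta^++z)$ satisfies it at $\omega$. That is,

$$F_{\omega\oplus z}(x)+z=F_\omega(x+z).\tag{7}$$

**Step 3: the symmetry moves the iterates in every direction.** Fix an itinerary of length $n$ that ends in $\pi$, and put

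$$\Gamma_\omega(z)=B_T^n(\omega\oplus z)+z,\qquad\Delta(\omega)=\det\Gamma_\omega'(0).$$

Then $\Delta$ is analytic, and $\det\Gamma_\omega'(z)=\Delta(\omega\oplus z)$. We claim that $\Delta\not\equiv0$.

Set $s=0$. The equations (5) decouple, so $\Gamma_\omega'(0)$ is diagonal. Fix $j\in T$, and put

$$J_k=1+\frac{\partial B_j^k(\omega\oplus z)}{\partial z_j},\qquad m_k=\kappa_j^ke_j^ke_j^{k+1}.$$

We have $J_0=1$, and $J_{k+1}=1$ whenever $j\notin S_{k+1}$. Otherwise, differentiating (5) gives

$$(\rho+\varepsilon)J_{k+1}=\rho J_k+\mu\{\kappa_j+m_k(J_k-1)\}.\tag{8}$$

Each $J_k$ is thus a polynomial in $\mu$.

If $\rho>0$, induction shows that $J_k>0$ at $\mu=0$.

If $\rho=0$, then $\kappa_j>0$, and we claim that each $J_k$ is either identically one or nonconstant. Given this for $J_k$, the expression in braces in (8) either equals $\kappa_j$ or is nonconstant. Its product with $\mu$ is therefore nonconstant, which completes the induction.

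In both cases the diagonal entry $J_n$ is a nonzero polynomial. Hence $\Delta\not\equiv0$, and so $\Delta\ne0$ almost everywhere on $\{s>0\}$.

**Step 4: conclusion.** Every $\omega$ has a unique representation $\omega_0\oplus z$ in which $\omega_0$ has $c_T=0$. This change of variables has unit Jacobian. By Step 3 and Fubini's theorem, almost every $\omega_0$ has the following property: for every itinerary ending in $\pi$, the derivative of $\Gamma_{\omega_0}$ is nonsingular almost everywhere.

Fix such an $\omega_0$. By the inverse function theorem, preimages of null sets under each $\Gamma_{\omega_0}$ are null. (Muşat and Boumal (2025) use this property for the gradient descent map itself, whereas here it concerns a map from parameters to iterates.)

Consider the fixed points of $F_{\omega_0}$ at which the derivative has an eigenvalue greater than one and none equal to one. They are isolated, hence countable. Let $W$ be the union of the null sets that Proposition A.3 assigns to them. Note that $W$ does not depend on $z$.

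Suppose $\omega_0\oplus z\in E$. The iterates eventually have pattern $\pi$. By (7), the points $\beta_T^{(n)}+z$ eventually follow $F_{\omega_0}$. By Proposition A.2, they converge to one of the fixed points just described. Here, if $\rho=0$, the columns of (4) outside $T$ vanish, so its $T\times T$ block has the same nonzero eigenvalues.

Thus $\beta_T^{(n)}+z\in W$ for large $n$. In other words, $\Gamma_{\omega_0}(z)\in W$ for one of countably many itineraries. The set of such $z$ is null, and Fubini's theorem shows that $E$ is null. ∎

### A.3 Proof of Corollary 2.3

Each $\tilde p_j'$ is rational, nonnegative, nonincreasing and not identically zero. It is therefore positive, so the shifted penalties satisfy (P1). Step 1 above applies on each set of fixed signs, and there are no knots.

Include $\sigma$ in $\omega$, and let a pattern be a sign vector. In (5), replace the affine weight by $\tilde p_j'(e_j^kB_j^k+\sigma_j)$. For the final pattern $e$, take $T=S$ and

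$$\omega\oplus z=\big(s,\ \mu,\ c+z,\ v-\varepsilon z,\ (\sigma_j+e_jz_j)_j\big).$$

Then (7) holds away from poles.

Under (A1) the recursion (5) is explicit. Define $O_0=\mathbb C^{3p+2}$. Given that $B^k$ is holomorphic on $O_k$, obtain $O_{k+1}$ by deleting the zeros of the denominators in the formula for $B^{k+1}$. Then $B^{k+1}$ is holomorphic on $O_{k+1}$.

At a real point with $s=\mu=0$, the formal iterates do not depend on $\sigma$. Such a point therefore belongs to $O_n$ when all $\sigma_j$ are large. Each deleted set is thus a proper complex analytic subset, so $O_n$ is connected. At the same point, $\Gamma_\omega'(0)$ is diagonal, with entries that are powers of $\rho/(\rho+\varepsilon)$.

Hence $\Delta$ is a nonzero holomorphic function on $O_n$, and its real zeros form a null set. Any parameter whose true iterates follow the itinerary lies in $O_n$. Step 4 now applies, with each map restricted to its open domain. ∎

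### A.4 Proof of Theorem 3.1

Write $G=X^TX$. For a pattern with data $(S,\ell,D)$, put

$$H(\mu)=G_{SS}-\mu D,\qquad M=(G+R)_{SS},\qquad r(\beta)=H(\mu)\beta_S-X_S^Ty+\mu\ell.$$

A stationary point of this pattern satisfies $r=0$. We begin with an observation that needs only $M\succ0$.

Rellich's theorem states that a real symmetric matrix depending analytically on $\mu\in\mathbb R$ has eigenvalues and an orthonormal eigenbasis that are analytic on $\mathbb R$ (Kato, 1995, Ch. II, §6). Apply it to $M^{-1/2}H(\mu)M^{-1/2}$. We obtain analytic $\nu_i(\mu)$ and an $M$-orthonormal analytic basis $u_i(\mu)$ with

$$Hu_i=\nu_iMu_i,\qquad\nu_i'=-u_i^TDu_i\le0.$$

Suppose an MM sequence keeps this pattern from time $n$ on, and converges to a stationary point of the same pattern with $H(\mu)\not\succ0$. Let $\mu_0\in[0,\mu]$ be the smallest nonnegative value at which $H$ is singular. It depends only on $X$ and the pattern.

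For $k\ge n$, (3) gives $\beta_S^{(k+1)}=\beta_S^{(k)}-M^{-1}r(\beta^{(k)})$. Hence

$$u_i^Tr(\beta^{(k+1)})=(1-\nu_i)\,u_i^Tr(\beta^{(k)}).$$

If $\nu_i(\mu_0)=0$, then $1-\nu_i(\mu)\ge1$. Since $r(\beta^{(k)})\to0$, we must have $u_i^Tr(\beta^{(n)})=0$. In terms of the formal iterates of the itinerary, for every such $i$,

$$\nu_i(\mu)\,u_i(\mu)^TMB_S^n=u_i(\mu)^T(X_S^Ty-\mu\ell).\tag{9}$$

Now let $X$ have rank $p$. Define $\mathcal Y$ as the union of the following sets.

1. For each pattern with $D\ne0$, choose a nonzero $u\in\ker H(\mu_0)$, and take $\{y:u^TX_S^Ty=\mu_0u^T\ell\}$.
2. For each $S$, each $j\in S$ and each knot $t$ of $\tilde p_j'$, take $\{y:(G_{SS}^{-1}X_S^Ty)_j=\pm t\}$.
3. For each $S$ and each $j\notin S$, take $\{y:X_j^Ty=G_{jS}G_{SS}^{-1}X_S^Ty\}$.

Since $X^T$ is surjective, these form finitely many hyperplanes. Fix $y\notin\mathcal Y$.

For each pattern, $H(0)\succ0$, so the solution of $r=0$ is a rational function of $\mu$. Failure of (N1) or (N2) is a rational equation in $\mu$. By items 2 and 3, none of these equations holds at $\mu=0$. Thus, apart from finitely many $\mu$, all stationary points are nondegenerate. The objective is coercive and the surrogates are strongly convex, so the sequence then converges by Proposition A.1.

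Suppose convergence fails to be regular for uncountably many $\mu$. By Proposition A.2, uncountably many of them share a final pattern with $H(\mu)\not\succ0$, an itinerary up to a time after which that pattern persists, and an affine piece of the starting value.

For this itinerary, $B^n$ is a polynomial in $\mu$. Both sides of (9) are therefore analytic, and (9) holds for all real $\mu$. At $\mu=\mu_0$ its left side vanishes. The vectors $u_i(\mu_0)$ with $\nu_i(\mu_0)=0$ span $\ker H(\mu_0)$, so $X_S^Ty-\mu_0\ell$ is orthogonal to that kernel. This contradicts item 1. ∎

### A.5 Proofs of Theorem 3.2 and Corollary 3.3

We keep the notation of Section A.4. For a pattern, let $Z=\{j\in S:\kappa_j=0\}$.

**Step 1: stationary points with nonzero residual are nondegenerate.** If $|Z|\le N$, then $\ker X_S\cap\ker D=\{0\}$ by (GP). Hence $H(-1)\succ0$, and $H(\mu)$ is singular for only finitely many $\mu$. Discard these values, for all such patterns.

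Let $\alpha$ be stationary, with $X\alpha\ne y$. By (GP), at most $N$ indices satisfy

$$X_j^T(y-X\alpha)\in\mu\Lambda_j.$$

These indices include $Z$ and every index at which (N1) or (N2) fails. In particular, $H(\mu)$ is nonsingular.

Suppose (N1) or (N2) fails at $j$. In the first case, enlarge the pattern by giving $j$ the sign of $X_j^T(y-X\alpha)$. In either case $r(\alpha)=0$ for a pattern with $j\in S$ and $|Z\cup\{j\}|\le N$, and $\alpha_j$ is zero or a signed knot.

Let $u$ be column $j$ of $H(\mu)^{-1}$, so that $\alpha_j=u^T(X_S^Ty-\mu\ell)$. If $X_Su=0$, then $-\mu Du$ is the $j$th unit vector. The nonzero vector $u$ would then be supported on $Z\cup\{j\}$, contradicting (GP). So $X_Su\ne0$, and for each $\mu$ the vector $y$ lies in one of finitely many hyperplanes. Discard this null set of $(y,\mu)$.

**Step 2: convergence.** Put $d^n=\beta^{(n+1)}-\beta^{(n)}$. Minimization of the surrogate gives

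$$\xi(\beta^{(n)})-\xi(\beta^{(n+1)})\ge\tfrac12(d^n)^T(G+R)d^n.$$

Hence $Xd^n\to0$ and $Rd^n\to0$.

Consider an unbounded subsequence. Pass to a further subsequence on which the coordinates in a nonempty set $A$ diverge and the others stay bounded. Since $X\beta^{(n)}$ is bounded, (GP) gives $|A|>N$. Since $\xi(\beta^{(n)})$ is bounded, (P2) gives $w_j(\beta_j^{(n)})=0$ eventually for $j\in A$. By (3),

$$X_A^T(y-X\beta^{(n+1)})=(Rd^n)_A\to0.$$

As $X_A$ has rank $N$, it follows that $X\beta^{(n)}\to y$ along this subsequence.

Consequently, if (b) fails, there is a limit point $\alpha$ with $X\alpha\ne y$. It is stationary by Proposition A.1, and nondegenerate by Step 1.

The surrogate at $\alpha$ has a unique minimizer. This is clear if $G+R\succ0$. If $R=0$, then $|S|\le N$, because the iterates have at most $N$ nonzero coordinates. All minimizers have the same fitted values, so they vanish off $S$ by (N1), and $X_S$ is injective. In both cases $M\succ0$, and Proposition A.1 gives $\beta^{(n)}\to\alpha$.

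**Step 3: the limit is a strict local minimizer.** Suppose that $H(\mu)\not\succ0$ at such a limit for a set of $(y,\mu)$ that is not null. A subset that is not null then shares an itinerary and a final pattern. The formal iterate $B^n$ is a polynomial in $(y,\mu)$, and it vanishes at $(0,0)$ because $\beta^{(0)}=0$. By analyticity, (9) holds for all $(y,\mu)$.

If $|S|\le N$, set $\mu=\mu_0$. Then $u_i(\mu_0)^T(X_S^Ty-\mu_0\ell)=0$ for every $y$. This is impossible because $X_S$ is injective.

If $|S|>N$, then $\mu_0=0$, and the vectors $u_i(0)$ with $\nu_i(0)=0$ span $\ker X_S$. Set $y=0$ and let $\mu\to0$. The left side of (9) is $O(\mu^2)$, so $u_i(0)^T\ell=0$. Thus $\ell$ lies in the row space of $X_S$, and (GP) forces $\ell=0$. Since $\tilde p_j'\ge0$, this forces $D=0$. Stationarity then gives $X_S^T(y-X\alpha)=0$, so $X\alpha=y$, a contradiction.

Hence $H(\mu)\succ0$ outside a null set. This implies $|S|\le N$, and Proposition A.2 gives (a).

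**Step 4: the last assertion.** Discard those $y$ that lie in the span of fewer than $N$ columns, and suppose (b) holds. If the sequence is unbounded, Step 2 shows that some iterate has more than $N$ zero weights. Otherwise it has a stationary limit point with zero residual. That point has at least $N$ nonzero coordinates, and their weights vanish by stationarity.

A zero weight means that $\tilde p_j$ has reached its supremum. In either case,

$$\tfrac12\|y\|^2=\xi(0)\ge N\mu\min_j\sup_r\tilde p_j(r).$$

This proves Theorem 3.2. ∎

**Proof of Corollary 3.3.** Let $\mathcal E$ be the set of $(X,y,\mu)$ for which some permitted sequence violates the conclusion. It is the projection of a Borel set of data and sequences, so it is Lebesgue measurable. Almost every $X$ has full rank and, if $p>N$, satisfies (GP). By Theorems 3.1 and 3.2 and Fubini's theorem, $\mathcal E$ is null. Hence its section at some $\mu>0$ is null.

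Replacing $(X,y,\mu)$ by $(tX,ty,t^2\mu)$ multiplies the objective and the surrogates by $t^2$. It therefore preserves $\mathcal E$. All sections are dilates of one another, so all are null. ∎
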